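# Multi-block ADMM with several sweeps: the constraint matrix decides how many

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct multi-block Alternating Direction Method of Multipliers (ADMM) makes one Gauss-Seidel sweep between two multiplier updates, and it may diverge. Cipolla and Gondzio showed that, for strongly convex quadratic programs, a bounded number of sweeps restores convergence. Their bound depends on the objective, the penalty parameter and the starting point. We ask which data the required number of sweeps really depends on. If the objective is a sum of closed convex functions of one variable, we prove that a number determined by the partitioned constraint matrix alone suffices. With that many sweeps, in any order, the whole primal-dual sequence converges for every such objective and every penalty, provided that a KKT pair exists. The number is proportional to the square of the Dikin-Stewart-Todd condition number, and this dependence is optimal in the worst case. No such number exists for coupled objectives, even if the coupling only involves pairs of variables.

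**Keywords:** ADMM, inexact Augmented Lagrangian Method, Gauss-Seidel, monotropic programming

**MSC:** 90C25, 65K05, 65F10

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{i=1}^d f_i(x_i)\qquad\text{s.t. } Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times d}$ and each $f_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Linear programs, basis pursuit and network flows with convex costs all have this form. We assume throughout that there is a Karush-Kuhn-Tucker (KKT) pair: $Ax^*=b$ and $A^T\mu^*\in\partial f(x^*)$.

Partition $A=[A_1,\dots,A_n]$ into blocks of full column rank, and let

$$\mathcal L_\beta(x,\mu)=f(x)-\mu^T(Ax-b)+\tfrac\beta2\|Ax-b\|^2,\qquad\beta>0.$$

A Gauss-Seidel (GS) *sweep* minimizes $\mathcal L_\beta(\cdot,\mu)$ once over each block, in some order. From $x^0\in\operatorname{dom}f$ and any $\mu^0$, we run the inexact Augmented Lagrangian Method (iALM)

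$$\begin{cases}x^{k+1}=\text{the result of } s_k \text{ sweeps on }\mathcal L_\beta(\cdot,\mu^k),\text{ started at }x^k,\\ \mu^{k+1}=\mu^k-\gamma\beta(Ax^{k+1}-b).\end{cases}\tag{2}$$

Unless stated otherwise, $\gamma=1$. The choice $s_k=1$ is the $n$-block ADMM, which can diverge for $n\ge3$ [2].

Cipolla and Gondzio [4] proposed taking more sweeps. For $f(x)=\frac12x^THx+g^Tx$ with $H$ symmetric positive definite (SPD), they bound, uniformly in $k$, the number of sweeps that secures a prescribed linear rate. Their argument uses the contraction of GS on $H_\beta=H+\beta A^TA$. The bound therefore depends on $H$ and $\beta$, and it blows up as $\beta\to\infty$ whenever $A$ has a kernel. This raises a question: *can the number of sweeps that ensures convergence be chosen from $A$, before the objective and the penalty are known?*

The closest earlier result is due to Hong and Luo [10], who prove linear convergence of ADMM for sufficiently small $\gamma$. They require a structured objective and compactness assumptions, and their threshold for $\gamma$ involves an error bound constant that depends on $f$. Xu and Wang [17] recently showed that no interval of dual steps works for all three-block quadratic programs. Other guarantees assume strong convexity and restrict $\beta$ [11], add a correction step [7], symmetrize the sweep over quadratic blocks [3], or concern the expected iterate under random orders [14]. We are not aware of a result for plain sweeps and a general matrix $A$ that is uniform in $f$ and $\beta$.

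We answer the question affirmatively. The answer involves two numbers, defined in Section 2: the condition number $\chi$ of Dikin, Stewart and Todd [5, 13, 16], familiar from interior point methods, and a norm $u\in[1,d]$ of the triangular part of $A^TA$.

| Version of (2) | Objective | Sufficient for every $\beta$ | Theorem |
|---|---|---|---|
| $s$ sweeps, any orders | any in (1) | $s\ge 11^{4u}u\chi^2$ | 3 |
| stopping test, any orders | any in (1) | $O(u^2\chi^2\log(2u\chi))$ sweeps | 4 |
| one sweep, any orders | any in (1) | $\gamma\le 1/(10u^2\chi^2)$ | 4 |
| $s$ sweeps, fixed order | separable quadratic | $s\ge650u^3\chi^2$ | 5 |

In each case the primal-dual sequence has finite length. It converges linearly if the $f_i$ are piecewise linear-quadratic, in particular for linear programs. For the coupled quadratic programs of [4], we obtain a number of sweeps that depends on $H$ but not on $\beta$ (Theorem 5).

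In the other direction, more than $u^2\chi^2/60$ sweeps can fail, and so can a dual step $\gamma\le22/(u^2\chi^2)$ (Theorem 6). Separability cannot be dropped, and $\chi$ cannot be replaced by the usual condition number (Theorem 7).

The reason for the uniformity is that the multiplier update only sees $Ax$. GS may be arbitrarily slow in $x$, but separability controls its error in $Ax$ independently of $f$ (Theorem 1).

Several of our tools are borrowed. The potential function is a reweighting of the sum of primal and dual gaps used in [10]. Sign-compatible decompositions are standard in proximity results for separable optimization [8]. The passage from a gap estimate to finite length follows the Kurdyka-Łojasiewicz pattern [1], although here the estimate is proved rather than assumed.

### 1.1 Test problems

Two families illustrate the theory. Both have blocks of size one.

**Problem 1.** $\sqrt2A$ is the incidence matrix of a directed graph with $m$ nodes. Independent sets of columns are forests, so Fiedler's bound $2(1-\cos(\pi/m))$ on the algebraic connectivity [6] gives $\chi^2\le m^2/2$. Moreover, $u$ is at most the maximum degree. On graphs of bounded degree, $O(m^2)$ sweeps thus suffice for all convex arc costs and capacities.

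**Problem 2.** $A=B_\varepsilon^{1/2}$, where $B_\varepsilon=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon I$ and $0<\varepsilon<1$. Here $\chi^2=1/\varepsilon$. Sun and Ye [15] used $B_\varepsilon$ as a slow instance for cyclic coordinate descent. It will supply our divergent examples.

## 2 The Augmented Lagrangian and an error bound

Rescaling the variables changes neither the form of (1) nor the method (2). We therefore assume that the columns $a_i$ of $A$ have unit length. Norms are Euclidean or spectral, and $\|v\|_D^2=v^TDv$.

**Definition 1.** Let $\chi\ge1$ be the maximum of $1/\sigma_{\min}(\hat A)$ over all submatrices $\hat A$ formed by linearly independent columns of $A$.

Let $D=\operatorname{diag}(A_1^TA_1,\dots,A_n^TA_n)$. For an order $\pi$ of the blocks, let $U_\pi$ have $(i,j)$ block $A_i^TA_j$ if $j$ is visited after $i$, and zero otherwise. Set

$$u:=\max_\pi\max\{1,\ \|U_\pi D^{-1/2}\|,\ \|D^{-1/2}U_\pi D^{-1/2}\|\}.$$

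Summing the squared norms of the blocks gives $u\le\sqrt{nd}\le d$.

Next we divide $f$ and $\mu$ by $\beta$, move a KKT pair to the origin, and subtract from each $f_i$ the affine minorant given by that pair. Up to these substitutions the iterates are unchanged. So we may assume

$$\beta=1,\qquad b=0,\qquad f_i\ge0=f_i(0),$$

and we write $\mathcal L=\mathcal L_1$. By convexity of $f$, every $p\in\partial_x\mathcal L(x,\mu)$ satisfies

$$\mathcal L(z,\mu)\ge\mathcal L(x,\mu)+p^T(z-x)+\tfrac12\|A(z-x)\|^2\quad\text{for all }z.\tag{3}$$

Below, $C$ denotes constants that depend only on $A$.

**Lemma 1.**

(i) Every $x$ can be written as $x'+x''$, where $Ax'=0$, $\|x''\|\le C\|Ax\|$, and both $x_i'$ and $x_i''$ lie between $0$ and $x_i$.

(ii) If $\sigma\in\{\pm1\}^d$ and $\sigma_i(a_i^Ty+p_i)\ge0$ for all $i$, then there is $y'$ with $\|y-y'\|\le C\|p\|$ and $\sigma_ia_i^Ty'\ge0$ for all $i$.

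*Proof.* For (i), let $x''$ have least $\ell_1$ norm among the vectors that lie componentwise between $0$ and $x$ and have image $Ax$. Consider the closed cone of vectors $w$ supported in the support of $x''$ and satisfying $w_ix_i''\ge0$. It contains no nonzero $w\in\ker A$, since $x''-tw$ would contradict minimality for small $t>0$. By compactness, $\|w\|\le C\|Aw\|$ on this cone, and there are finitely many such cones.

Part (ii) is Hoffman's bound [9] for the finitely many systems $\sigma_ia_i^Ty'\ge0$. Indeed, $y$ violates the $i$-th inequality by at most $|p_i|$. ∎

**Lemma 2.** For every $\mu$, the function $\mathcal L(\cdot,\mu)$ attains its minimum $\theta(\mu)\le0$. All minimizers $\bar x$ have the same residual $\bar r(\mu):=A\bar x$.

*Proof.* We have $\mathcal L(0,\mu)=0$. Since $f\ge0$, $Ax$ is bounded along a minimizing sequence. Replacing $x$ by $x''$ preserves $Ax$ and does not increase any $f_i$. So there is a bounded minimizing sequence, and the minimum is attained. Uniqueness of $A\bar x$ follows from (3) with $p=0$. ∎

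The following error bound is the source of all the uniformity in this paper.

**Theorem 1.** If $p\in\partial_x\mathcal L(x,\mu)$, then $\|Ax-\bar r(\mu)\|\le\chi\|p\|$.

*Proof.* Let $w=x-\bar x$. We have $p_i+a_i^T(\mu-Ax)\in\partial f_i(x_i)$ and $a_i^T(\mu-A\bar x)\in\partial f_i(\bar x_i)$. Monotonicity of each $\partial f_i$ gives

$$w_i\,(p_i-a_i^TAw)\ge0\qquad(i=1,\dots,d).$$

By Carathéodory's theorem for cones, $Aw=A\hat w$ for some $\hat w$ that is supported on linearly independent columns and whose nonzero entries have the signs of the corresponding $w_i$. Then $\hat w^T(p-A^TAw)\ge0$ and $\|\hat w\|\le\chi\|Aw\|$. Hence

$$\|Aw\|^2=\hat w^TA^TAw\le\hat w^Tp\le\chi\|Aw\|\,\|p\|.\qquad∎$$

## 3 Convergence of the inexact ALM

In this section $x^{k+1}$ may come from any inner solver, and $0<\gamma\le1$. Define

$$\Psi(x,\mu):=\mathcal L(x,\mu)-4\theta(\mu)=[\mathcal L(x,\mu)-\theta(\mu)]+3[-\theta(\mu)]\ge0,$$

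and

$$\Psi_k:=\Psi(x^k,\mu^k),\qquad\Delta_k:=\mathcal L(x^k,\mu^k)-\mathcal L(x^{k+1},\mu^k),\qquad\delta_k^2:=\Delta_k+\|Ax^{k+1}\|^2.$$

Our inexactness criterion compares the error in the residual with the decrease achieved by the inner solver:

$$5\gamma\,\|Ax^{k+1}-\bar r(\mu^k)\|^2\le\Delta_k.\tag{4}$$

**Lemma 3.** If (4) holds, then $\Psi_{k+1}\le\Psi_k-\frac\gamma{10}\delta_k^2$.

*Proof.* Put $r=Ax^{k+1}$, $\bar r=\bar r(\mu^k)$ and $e=\|r-\bar r\|$. By (3), for every $z$,

$$\mathcal L(z,\mu^{k+1})\ge\theta(\mu^k)+\tfrac12\|Az-\bar r\|^2+\gamma r^TAz\ge\theta(\mu^k)+\gamma r^T\bar r-\tfrac{\gamma^2}2\|r\|^2.$$

Thus $\theta(\mu^{k+1})-\theta(\mu^k)\ge\gamma(\frac12\|r\|^2-e\|r\|)$. The multiplier update increases $\mathcal L$ by $\gamma\|r\|^2$. Therefore

$$\Psi_{k+1}-\Psi_k\le-\Delta_k-\gamma\|r\|^2+4\gamma e\|r\|\le-\Delta_k-\tfrac\gamma{10}\|r\|^2+\tfrac{40}9\gamma e^2.$$

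By (4), the last term is at most $\frac89\Delta_k$. ∎

This proof uses only convexity and the existence of $\bar x$. It yields $\sum_k\delta_k^2<\infty$. To obtain $\sum_k\delta_k<\infty$ we use separability again.

**Lemma 4.** Let $h:\mathbb R\to[0,\infty]$ be closed and convex with $h(0)=0$, and set

$$\varphi_h(\eta):=\sup\{h(\xi):\ \partial h(\xi)\cap[-\eta,\eta]\ne\emptyset\}.$$

Then $\varphi_h$ is nondecreasing, and $\varphi_h(\eta)/\eta^2$ is integrable near $0$. If $h$ is piecewise linear-quadratic, then $\varphi_h(\eta)=O(\eta^2)$ as $\eta\to0$.

*Proof.* By symmetry it suffices to treat $\xi\ge0$. If $h$ takes no finite positive value there, the contribution is zero. Otherwise, fix $\xi_0>0$ with $0<h(\xi_0)<\infty$, and let $\eta<h(\xi_0)/\xi_0$. A point $\xi\ge0$ with a subgradient at most $\eta$ must satisfy $\xi<\xi_0$. Hence

$$h(\xi)=\int_0^\xi h'(t)\,dt\le\int_0^{\xi_0}h'(t)\,\mathbb 1_{\{h'(t)\le\eta\}}\,dt.$$

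By Tonelli's theorem, the integral of the right-hand side against $\eta^{-2}d\eta$ is at most $\xi_0$. If $h'$ is piecewise affine, then $\{0<h'\le\eta\}$ has length $O(\eta)$, which proves the last claim. ∎

**Lemma 5.** There is a nondecreasing $\Phi:[0,\infty)\to[0,\infty]$, with $\Phi(\eta)/\eta^2$ integrable near $0$, such that

$$p\in\partial_x\mathcal L(x,\mu),\quad\|p\|\le\eta,\quad\|Ax\|\le\eta\quad\Longrightarrow\quad\Psi(x,\mu)\le\Phi(\eta).$$

If all $f_i$ are piecewise linear-quadratic, one can take $\Phi(\eta)=O(\eta^2)$ near $0$.

*Proof.* *Part 1: the value $\mathcal L(x,\mu)$.* Put $y=\mu-Ax$ and $g=A^Ty+p\in\partial f(x)$. Since $0\in\partial f_i(0)$, there are signs $\sigma_i$ with $\sigma_ix_i\ge0$ and $\sigma_ig_i\ge0$. Take $x'$ and $y'$ from Lemma 1 and put $g'=A^Ty'$, so that $\|g-g'\|\le C\eta$. The products $x_i'g_i'$ are nonnegative and sum to $y'^TAx'=0$, so they all vanish. Now

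$$\mathcal L(x,\mu)=f(x)-y^TAx-\tfrac12\|Ax\|^2\le\sum_i\big(f_i(x_i)-g_i'x_i\big)+C\eta^2.$$

If $g_i'=0$, then $|g_i|\le C\eta$, and the $i$-th term is at most $\varphi_{f_i}(C\eta)$. If $g_i'\ne0$, then $x_i'=0$ and so $|x_i|\le C\eta$. In that case $f_i(x_i)\le g_ix_i$ shows that the term is at most $(g_i-g_i')x_i\le C\eta^2$.

*Part 2: the value $-\theta(\mu)$.* Let $\bar x$ be a minimizer, $\bar r=A\bar x$, and $\bar g=A^T(\mu-\bar r)\in\partial f(\bar x)$. Theorem 1 gives $\|\bar r\|\le(1+\chi)\eta$. The conjugates satisfy $f_i^*\ge0=f_i^*(0)$, and Fenchel's equality gives

$$-\theta(\mu)=\sum_if_i^*(\bar g_i)+\tfrac12\|\bar r\|^2.$$

Split $\bar x$ as in Lemma 1(i). The products $\bar x_i'\bar g_i$ are again nonnegative with sum zero. So, for each $i$, either $\bar g_i=0$ or $|\bar x_i|\le C\eta$. Since $\bar x_i\in\partial f_i^*(\bar g_i)$, in both cases $f_i^*(\bar g_i)\le\varphi_{f_i^*}(C\eta)$.

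We may therefore take $\Phi(\eta)=C\eta^2+\sum_i[\varphi_{f_i}(C\eta)+4\varphi_{f_i^*}(C\eta)]$ and apply Lemma 4. For the last claim, recall that the conjugate of a convex piecewise linear-quadratic function is piecewise linear-quadratic [12, Th. 11.14]. ∎

**Theorem 2.** Suppose that (4) holds for all $k$. Suppose also that there are $K\ge1$ and $p^k\in\partial_x\mathcal L(x^{k+1},\mu^k)$ such that

$$\|x^{k+1}-x^k\|+\|p^k\|\le K\sqrt{\Delta_k}\quad\text{for all }k.\tag{5}$$

Then $\sum_k(\|x^{k+1}-x^k\|+\|\mu^{k+1}-\mu^k\|)<\infty$, and $(x^k,\mu^k)$ converges to a KKT pair. If all $f_i$ are piecewise linear-quadratic, the convergence is R-linear.

*Proof.* We have $\Psi_k=\Delta_k+\Psi(x^{k+1},\mu^k)$. Lemmas 3 and 5 give

$$\sum_{j\ge k}\delta_j^2\le\frac{10}\gamma\Psi_k\le\hat\Phi(\delta_k),\qquad\hat\Phi(\eta):=\frac{10}\gamma\big(\eta^2+\Phi(K\eta)\big).\tag{6}$$

Let $I_l=\{k:2^{-l-1}<\delta_k\le2^{-l}\}$. If $I_l$ is nonempty, (6) at its first element gives $|I_l|\,4^{-l-1}\le\hat\Phi(2^{-l})$. Hence

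$$\sum_{k\in I_l}\delta_k\le4\cdot2^l\,\hat\Phi(2^{-l})\le8\int_{2^{-l}}^{2^{1-l}}\frac{\hat\Phi(\eta)}{\eta^2}\,d\eta.$$

The right-hand side is summable over large $l$, and $\delta_k\to0$. So $\sum_k\delta_k<\infty$. The primal and dual steps have length at most $K\delta_k$, which proves finite length.

The limit is a KKT pair because $Ax^{k+1}\to0$, $p^k\to0$, the graph of $\partial f$ is closed, and

$$p^k+A^T(\mu^k-Ax^{k+1})\in\partial f(x^{k+1}).$$

In the piecewise linear-quadratic case, (6) gives $\Psi_k=O(\delta_k^2)$. By Lemma 3, $\Psi_k$ then decays geometrically, and so does $\delta_k$. ∎

## 4 The solution of the sub-problem by GS sweeps

Fix $k$ and write $\mu=\mu^k$. Let $z^0=x^k,z^1,z^2,\dots$ be the results of successive sweeps. For $t\ge1$ put

$$v^t=z^t-z^{t-1},\qquad\alpha_t^2=2\big[\mathcal L(z^{t-1},\mu)-\mathcal L(z^t,\mu)\big],\qquad S_t=\sum_{j\le t}\alpha_j^2,\qquad e_t=\|Az^t-\bar r(\mu)\|.$$

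If we stop after $s$ sweeps, then $S_s=2\Delta_k$, and (4) becomes

$$10\gamma\,e_s^2\le S_s.\tag{7}$$

**Lemma 6.** For arbitrary orders and $1\le t\le s$,

$$e_t\le u\chi\,\alpha_t,\tag{8}$$

$$\sum_{j=t+1}^s\alpha_j^2+\|A(z^s-z^t)\|^2\le2u\,\alpha_t\sum_{j=t+1}^s\alpha_j.\tag{9}$$

Moreover, (5) holds whenever $\sup_ks_k<\infty$.

*Proof.* Applying (3) to each block minimization gives $\|v^t\|_D\le\alpha_t$. If sweep $t$ uses the order $\pi$, its block optimality conditions state that

$$p:=U_\pi v^t\in\partial_x\mathcal L(z^t,\mu).$$

By Definition 1, $\|p\|\le u\alpha_t$ and $|p^Tv^j|\le u\alpha_t\alpha_j$. The first bound and Theorem 1 give (8). The second bound and (3), with $x=z^t$ and $z=z^s$, give (9). Finally, (5) follows from $\|p\|\le u\sqrt{S_s}$ and $\|z^s-z^0\|_D\le\sqrt{sS_s}$. ∎

### 4.1 A fixed number of sweeps

By (8), the errors $e_t$ are small on average. However, (7) concerns the last sweep, and the $\alpha_t$ need not decrease. We show that a large final error forces a large decrease during the preceding sweeps.

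**Theorem 3.** Let $s_k=s\ge11^{4u}u\chi^2$ and $\gamma=1$. Then the conclusions of Theorem 2 hold for (2), for every problem (1) with matrix $A$, every $\beta>0$, every starting point and every choice of orders.

*Proof.* We must verify (7), and may assume $e:=e_s>0$. For $0\le t\le s$, let

$$X_t=e^2+\sum_{j=t+1}^s\alpha_j^2,\qquad Y_t=\chi e+\sum_{j=t+1}^s\alpha_j.$$

For $t\ge1$, (8) gives $\|A(z^s-z^t)\|^2\ge(e-e_t)^2\ge e^2-2u\chi e\,\alpha_t$. Inserting this in (9) yields

$$X_t\le2u\,\alpha_tY_t\qquad(1\le t\le s).$$

This has two consequences. First, by Bernoulli's inequality,

$$\frac{X_{t-1}}{X_t}=1+\frac{\alpha_t^2}{X_t}\ge1+\frac{\alpha_t}{2uY_t}\ge\Big(\frac{Y_{t-1}}{Y_t}\Big)^{1/(2u)}.$$

Second, $Y_{t-1}^2\ge Y_t^2+2\alpha_tY_t\ge Y_t^2+e^2/u$. Multiplying the first inequalities over $t$ and summing the second ones, we obtain

$$1+\frac{S_s}{e^2}=\frac{X_0}{X_s}\ge\Big(\frac{Y_0}{Y_s}\Big)^{1/(2u)}\ge\Big(1+\frac{s}{u\chi^2}\Big)^{1/(4u)}\ge11.\qquad∎$$

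In particular, with the randomly shuffled sweeps considered in [4], every realization converges.

### 4.2 A stopping test, and a single sweep

The exponential factor disappears if the inner loop is not allowed to stop just after an unusually productive sweep.

**Theorem 4.** Let $N\ge10u^2\chi^2$. The conclusions of Theorem 2 hold, in the same generality as in Theorem 3, for both of the following methods.

(i) $\gamma=1$, and $s_k$ is the first $t$ with $\alpha_t^2\le S_t/N$. In this case $s_k\le2+2N\ln(4u^2N)$ for all $k$.

(ii) $s_k=1$ and $0<\gamma\le1/N$.

*Proof.* In both cases (7) follows at once from (8). It remains to bound $s_k$ in (i).

Suppose that the test fails for $t=1,\dots,T$, where $T\ge2$. Then $S_1>0$ and $S_{t-1}<(1-1/N)S_t$. Thus $S_T>S_1\exp(a)$, where $a=(T-1)/N$.

On the other hand, (9) and the Cauchy-Schwarz inequality give $S_T-S_1\le2u\sqrt{S_1(T-1)(S_T-S_1)}$. Hence $S_T\le(1+4u^2Na)S_1$, and

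$$a\exp(a/2)\le\exp(a)-1<4u^2Na.$$

So $T-1<2N\ln(4u^2N)$. ∎

The test only asks that the last sweep account for at most a fraction $1/N$ of the decrease of $\mathcal L_\beta$ in the current inner loop.

### 4.3 The quadratic case

Now let $f(x)=\frac12x^THx+g^Tx$, with $H\succeq0$ not necessarily diagonal, and use the same order $\pi$ in all sweeps. After the normalization of Section 2 we have $g=0$ and $\beta=1$. Write

$$B:=H+A^TA=D_B+U_B+U_B^T,$$

where $D_B$ is block diagonal and $U_B$ has the block pattern of $U_\pi$.

**Lemma 7.** Suppose that $\|D_B^{-1/2}U_BD_B^{-1/2}\|\le\nu$ and that $e_t\le\Gamma\alpha_t$ for all $t$, where $\nu,\Gamma\ge1$. If $s\ge650\nu\Gamma^2$, then $10e_s^2\le S_s$.

*Proof.* Write $S=S_s$ and $c_t=\|v^t\|_B^2$. For a quadratic, $\alpha_t=\|v^t\|_{D_B}$ and $\nabla_x\mathcal L(z^t,\mu)=U_Bv^t$. For $t\ge2$, the vector $v^t$ results from one sweep on $\frac12v^TBv$ started at $v^{t-1}$. Consequently,

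$$c_{t-1}-c_t=\|v^t-v^{t-1}\|_{D_B}^2,\qquad Bv^t=U_B(v^t-v^{t-1}).$$

So $c_t$ is nonincreasing and $c_t\le\nu\alpha_t\sqrt{c_{t-1}-c_t}$. Also $c_1\le(1+2\nu)\alpha_1^2\le3\nu^2S$.

Let $W=\sum_{t=2}^s(t-1)c_t$. The Cauchy-Schwarz inequality and summation by parts give

$$W^2\le\nu^2S\sum_{t=2}^s(t-1)^2(c_{t-1}-c_t)\le\nu^2S\sum_{t=1}^{s-1}(2t-1)c_t\le\nu^2S\,(3\nu^2S+3W).$$

Hence $W\le4\nu^2S$. By monotonicity, $\frac12t(t-1)c_t\le W$. Therefore

$$|e_t-e_{t-1}|\le\|Av^t\|\le\sqrt{c_t}\le\frac{\nu\sqrt{8S}}{t-1}\qquad(2\le t\le s).$$

Let $l=\lceil25\Gamma^2\rceil-1$, so that $s-l\ge625\nu\Gamma^2$. Some $t\in[s-l,s]$ has $\alpha_t^2\le S/(25\Gamma^2)$, and thus $e_t\le\sqrt S/5$. It follows that

$$e_s\le\frac{\sqrt S}5+\frac{l\,\nu\sqrt{8S}}{s-l}\le\Big(\frac15+\frac{\sqrt8}{25}\Big)\sqrt S\le\sqrt{S/10}.\qquad∎$$

**Theorem 5.** Consider (2) with $\gamma=1$, a fixed order, $s_k=s$ and any $\beta>0$. Let $H=Q+\Theta$, where $\Theta\succeq0$ is diagonal. The method converges R-linearly in each of the following cases.

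(i) $Q=0$ and $s\ge650u^3\chi^2$.

(ii) $Q$ is SPD with condition number $\kappa$, $A$ has full row rank, and $s\ge2600\kappa^2(u+\kappa\sqrt d)^3\chi^2$.

In either case, if $H$ is SPD and $A$ has full row rank, then $\Psi$ is a positive definite quadratic form and

$$\Psi_{k+1}\le\Big(1-\tfrac1{30}\min\{1-\rho_\beta,\ 1-q^s\}\Big)\Psi_k.\tag{10}$$

Here $\rho_\beta=1-\lambda_{\min}(\beta AH_\beta^{-1}A^T)$ is the rate of the exact ALM, and $q<1$ is the squared $H_\beta$-norm of the GS iteration matrix.

*Proof.* Dividing $H$ by $\beta$ affects neither hypothesis. In case (i), $U_B=U_\pi$ and $D_B\succeq D$. Lemma 7 applies with $\nu=u$ and $\Gamma=u\chi$, and Theorem 2 gives convergence.

In case (ii), let $\lambda=\lambda_{\min}(Q)$. Then $D_B\succeq D+\lambda I$, and $U_B=U_\pi+U_Q$ with $\|U_Q\|\le\|Q\|_F\le\kappa\lambda\sqrt d$. So we may take $\nu=u+\kappa\sqrt d$.

To find $\Gamma$, let $p$ be arbitrary and $w=B^{-1}p$. Then $\|Qw\|\le\kappa\|p\|$ and $(\Theta+A^TA)w=p-Qw$. Theorem 1, applied to $\frac12x^T\Theta x$ with $\mu=0$, gives the first of the bounds

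$$\|Aw\|\le(1+\kappa)\chi\|p\|,\qquad\|Aw\|\le\|p\|/\sqrt\lambda.$$

The second follows from $\|Aw\|^2\le p^TB^{-1}p$. Now $z^t-\bar x=B^{-1}(U_\pi v^t+U_Qv^t)$. Apply the first bound to $U_\pi v^t$ and the second to $U_Qv^t$. Since $\sqrt\lambda\,\|v^t\|\le\alpha_t$, we get

$$e_t\le\big((1+\kappa)\chi u+\kappa\sqrt d\big)\alpha_t\le2\kappa\chi\nu\,\alpha_t.$$

Thus Lemma 7 gives (4) in this case too, and convergence will follow from (10).

To prove (10), let $M=AB^{-1}A^T\succ0$. Then $-\theta(\mu)=\frac12\mu^TM\mu$ and $\bar r(\mu)=M\mu$. Also $\mathcal L(x,\mu)-\theta(\mu)=\frac12\|x-\bar x\|_B^2$, so $\Psi$ is positive definite. By (4) and the definition of $q$,

$$-\theta(\mu^k)\le\frac{\|\bar r(\mu^k)\|^2}{2(1-\rho_\beta)}\le\frac{\|Ax^{k+1}\|^2+\Delta_k/5}{1-\rho_\beta},\qquad\mathcal L(x^k,\mu^k)-\theta(\mu^k)\le\frac{\Delta_k}{1-q^s}.$$

Hence $\min\{1-\rho_\beta,1-q^s\}\,\Psi_k\le3\delta_k^2$, and Lemma 3 completes the proof. ∎

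Once $s$ exceeds these thresholds, the ill-conditioning of $H_\beta$ caused by a large penalty can slow the method down, but it cannot make it diverge.

## 5 When ADMM with several sweeps diverges

In this section $d\ge10$ is fixed, $f(x)=\frac12x^THx$, $b=0$, $\beta=1$, and the blocks are visited in their natural order. The method is then a linear iteration. We say that it *diverges* if its spectral radius exceeds one. This property survives small perturbations of the iteration matrix.

Let $E$ be the GS iteration matrix of $B=H+A^TA$, and put $P=B^{-1}A^TA$ and $y=B^{-1}A^T\mu$. Then (2) reads

$$x^+=E^sx+(I-E^s)y,\qquad y^+=y-\gamma Px^+.\tag{11}$$

If $P=I$, every eigenvalue $\xi$ of $E^s$ contributes to the spectrum of (11) the roots of

$$z^2-\big(1+\xi-\gamma(1-\xi)\big)z+\xi=0.\tag{12}$$

For $\gamma=1$, the left-hand side equals $1+3\xi$ at $z=-1$. So a real $\xi<-1/3$ produces a root below $-1$.

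**Lemma 8.** Let $E$ be the scalar GS matrix of $B_\varepsilon$. For every $d$-th root of unity $\zeta\ne1$, as $\varepsilon\to0$, $E$ has an eigenvalue

$$\lambda_\zeta=1-\varepsilon(1-\bar\zeta)+O(\varepsilon^2),$$

with an eigenvector tending to $(1,\zeta,\dots,\zeta^{d-1})^T$. The first coordinate vector lies in $\ker E$.

*Proof.* The equation $\omega^{d-1}+(1-\varepsilon)(1+\omega+\dots+\omega^{d-2})=0$ has the simple root $\zeta$ at $\varepsilon=0$. So it has a root $\omega=\zeta+O(\varepsilon)$. With $x_j=\omega^{j-1}$ and $\lambda=\omega^d$, multiplying the equation by $\omega^i$ gives

$$\lambda\Big(x_i+(1-\varepsilon)\sum_{j<i}x_j\Big)+(1-\varepsilon)\sum_{j>i}x_j=0,$$

that is, $Ex=\lambda x$. Multiplying it by $\omega-1$ gives $\lambda=1-\varepsilon+\varepsilon\omega^{d-1}$, which is the stated expansion. The last claim holds because a sweep never uses the old first coordinate. ∎

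**Theorem 6.** Consider Problem 2 with $H=hI$.

(i) For every sufficiently large $s$ there are $\varepsilon,h>0$ such that $s>d^2\chi^2/60\ge u^2\chi^2/60$, and yet the method with $s$ sweeps diverges.

(ii) For every sufficiently small $\varepsilon$ there is $h>0$ such that ADMM with $\gamma=22/(d^2\chi^2)\le22/(u^2\chi^2)$ diverges.

*Proof.* By continuity it suffices to treat $h=0$, where $B=B_\varepsilon$ and $P=I$. Put $\vartheta=\pi/d$ and $\zeta=\exp(2\mathrm i\vartheta)$. Since $d\ge10$, we have $\tan\vartheta<3.25/d$.

*Part (i).* As $\pi\tan\vartheta<1.05$, there is a largest odd positive integer $J$ with $J\pi\tan\vartheta\le1.05$. Set $\tau=J\pi/\sin2\vartheta$. By maximality, $3J\pi\tan\vartheta>1.05$, and so

$$\tau>\frac{0.35}{2\sin^2\vartheta}>\frac{d^2}{60}.$$

Choose $\varepsilon=\tau/s$, so that $s=\tau\chi^2$. As $s\to\infty$,

$$\lambda_\zeta^s\to\exp\big(-\tau(1-\bar\zeta)\big)=-\exp(-J\pi\tan\vartheta)\le-\exp(-1.05)<-\tfrac13.$$

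Hence (12) has a root outside the closed unit disc for all large $s$.

*Part (ii).* Put $c=22/d^2>2\tan^2\vartheta$ and $a=1-\bar\zeta$, so that $\gamma=c\varepsilon$. Substitute $\xi=\lambda_\zeta$ and $z=1-\varepsilon w$ in (12), divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives

$$w^2-aw+ca=0.$$

It suffices to show that one root has negative real part. The reciprocals of the roots have sum $1/c$ and product $1/(ca)=(1-\mathrm i\cot\vartheta)/(2c)$. Write them as $b_1+\mathrm it$ and $b_2-\mathrm it$, and suppose that $b_1,b_2\ge0$. The real and imaginary parts of the product give

$$t^2\le\frac1{2c},\qquad\frac{\cot\vartheta}{2c}=|t|\,|b_1-b_2|\le\frac{|t|}c.$$

Together these imply $c\le2\tan^2\vartheta$, a contradiction. ∎

For each fixed $d\ge10$, Theorems 3 and 6(i) show that the worst-case threshold for the number of sweeps has order exactly $\chi^2$. The dual step in Theorem 4(ii) is optimal in the worst case up to an absolute constant.

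The same mechanism shows that both $\chi$ and coordinatewise separability are needed.

**Theorem 7.** For every sufficiently large $s$, the method with $s$ sweeps diverges for some SPD matrix $H$ in each of the following settings.

(i) The blocks are scalar, $H$ is diagonal, and $A$ is a suitable $d\times2d$ matrix with unit columns and singular values in $[1,\sqrt{d+1}]$.

(ii) The blocks are scalar and $A=I_d$.

(iii) $A_j=[\iota_0,\iota_j]$ for $j=1,\dots,d$, where $\iota_0,\dots,\iota_d$ is the standard basis of $\mathbb R^{d+1}$, and $H$ is block diagonal with $2\times2$ blocks.

In (ii) and (iii), the matrix $A$ does not depend on $s$ and has $\chi=1$.

*Proof.* Take $\varepsilon=\tau/s$ as in Theorem 6(i).

(i) Let $A=[B_\varepsilon^{1/2},I]$ and $H=\operatorname{diag}(hI,h^{-1}I)$. As $h\to0$, the iteration tends to one that sets the last $d$ variables to zero. On the invariant subspace where they vanish, the limit is the divergent iteration of Theorem 6(i).

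(ii) Let $H=(\varepsilon^{-1}-1)\mathbf1\mathbf1^T+hI$. Again it suffices to treat $h=0$. Then $B=B_\varepsilon/\varepsilon$, so $E$ is the matrix of Lemma 8. As $s\to\infty$, the matrix $P=\varepsilon B_\varepsilon^{-1}$ tends to the orthogonal projector onto $\mathbf1^\perp$.

The $d$ eigenvectors in Lemma 8 tend to a basis, so $E^s$ converges. Its limit leaves $\mathbf1^\perp$ invariant and has the eigenvalue $-\exp(-J\pi\tan\vartheta)$ there. Thus (12) applies to the limit of (11) on $\mathbf1^\perp\times\mathbf1^\perp$ and gives an eigenvalue below $-1$.

(iii) Let $w=(\sqrt{1-\varepsilon},\sqrt\varepsilon)^T$, and let each diagonal block of $H$ be $H_j=h\,ww^T+h^{-1}(I-ww^T)$. The block update is

$$x_j\leftarrow(H_j+I)^{-1}A_j^T\Big(\mu-\sum_{i\ne j}A_ix_i\Big),$$

and $(H_j+I)^{-1}\to ww^T$ as $h\to0$. The matrix $\tilde A=[A_1w,\dots,A_dw]$ satisfies $\tilde A^T\tilde A=B_\varepsilon$. The limit iteration preserves the subspace of points with $x_j=\tilde x_jw$ and $\mu=\tilde Ay$. In the variables $(\tilde x,y)$ it is the divergent iteration of Theorem 6(i). ∎

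## 6 Conclusions

For separable convex objectives, the number of GS sweeps that makes multi-block ADMM converge can be fixed from the partitioned constraint matrix alone. Its worst-case order is $\chi^2$, and it requires no smoothness, strong convexity or compactness.

Two quantitative questions remain open. For quadratic objectives, a factor $u$ separates Theorem 5(i) from the lower bound. For general objectives, we do not know whether the factor $11^{4u}$ is necessary when the number of sweeps is fixed in advance, although a stopping test removes it. We have not optimized the absolute constants, and we do not propose them as practical settings.
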